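\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\agr}{\mathrm{agr}}
\newcommand{\poly}{\mathrm{poly}}

\title{Efficient and Near-Optimal Storage Enforcement\\ with Interactive List Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user who has handed a $k$-bit string $x$ to a remote server wants to check later that the server has not saved space at her expense. Husain, Ko, Rudra and Uurtamo turned list-decodable codes into tests that a computationally unbounded server can pass with probability $\eps$ only by storing close to $C(x)$ bits, the Kolmogorov complexity of $x$. With a code found by exhaustive search, their test takes about $\log k+2\log(1/\eps)$ bits of user storage and of communication. Their efficient version takes about twice as many, and we know of no explicit code that brings the coefficient of $\log(1/\eps)$ below $3$.

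We show that interaction nearly closes this gap. For every fixed $\eta>0$ we give an explicit multi-round protocol for one audit whose user storage and total communication are both
$\log k+(2+\eta)\log(1/\eps)+O(\log\log(k/\eps))$.
A server that passes with probability $\eps$ must store $C(x)-\log(1/\eps)-O(\log\log(k/\eps))$ bits, counting its program. The honest parties are data stream algorithms with space and update time polylogarithmic in $k/\eps$. We also prove that, among protocols that always accept an honest server and for $\eps\ge 2^{-k/20}$, all three bounds are optimal apart from $\eta$ and the doubly logarithmic terms. The protocol extends to several colluding servers with no extra user storage.
\end{abstract}

\section{Introduction}

A user sends a string $x\in\{0,1\}^k$ to a server and keeps only a short secret. Later she audits the server, and she wants it to fail unless it has set aside as much space as $x$ requires. The server is free to compress, so the most she can ask for is the plain Kolmogorov complexity $C(x)$. This is the \emph{storage enforcement} problem as posed by Husain, Ko, Rudra and Uurtamo~\cite{HKRU11}. It is a relative of provable data possession~\cite{PDP} and of proofs of retrievability~\cite{JK,DVW}.

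Suppose that a cheating server may pass with probability less than $\eps=2^{-\lambda}$. Four costs are of interest: the user's storage, the communication, the running time of the honest parties, and the \emph{loss}, which is the amount by which the enforced storage falls short of $C(x)$. The main theorem of~\cite{HKRU11} starts from a $q$-ary code of block length $n$ that is list decodable from agreement $\eps$ with lists of size $L$. It gives a protocol with storage and communication $\log n+\log q$, and with loss about $\log(qLn^3)$.

The choice of code forces a trade-off. A code of optimal rate gives about $\log k+2\lambda$ bits, but it is found by exhaustive search, and the honest parties may need exponential time. Reed--Solomon codes give data stream algorithms, at about $2\log k+4\lambda$ bits. Here the coefficient $4$ comes from the Johnson bound, on which the later extension to almost universal hashing~\cite{HKRU12} also rests. Concatenating a folded Reed--Solomon code with an optimal inner code, in the manner of~\cite{GR08}, gives about $\log k+3\lambda$ bits, in time that is polynomial for fixed $\eps$. To reach the coefficient $2$ through that theorem one would need explicit codes with $nq\approx k/\eps^2$. As far as we know there are none; see~\cite{LM} for recent constructions in this high-noise regime.

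We get around the missing codes by revealing the user's challenge a little at a time. For every fixed $\eta>0$, our main result (Theorem~\ref{thm:main}) is an explicit protocol with storage and communication
\[
\log k+(2+\eta)\lambda+O(\log\log(k/\eps))
\]
and with loss $\lambda+O(\log\log(k/\eps))$. The user reads $x$ once and the honest server reads it $O(1/\eta)$ times. Both use space and time per bit that are polynomial in $\log(k/\eps)$. Theorem~\ref{thm:lower} gives matching lower bounds, up to $\eta$ and the doubly logarithmic terms. They hold for any number of rounds, provided that an honest server is always accepted and $\lambda\le k/20$. If we allow polylogarithmic communication, then $t$ rounds already bring the coefficient of $\lambda$ in the storage down to $2+1/t$ (Corollary~\ref{cor:rounds}).

The price is interaction: the protocols of~\cite{HKRU11} have one round, and our main protocol has many. The hidden constants depend on $\eta$, and the improved coefficient matters when $\lambda$ is large compared with $\log\log k$, for instance when $\eps$ is polynomially small. As in~\cite{HKRU11}, each stored secret serves a single audit. Appendix~\ref{app:table} has a fuller comparison.

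\paragraph{Our techniques:} It helps to see where concatenation spends its $3\lambda$ bits. An outer code shrinks $x$ to a short string, and its seed needs $\log k+\lambda$ bits if it is to fail with probability only $2^{-\lambda}$. An inner code then tests the short string, using $\lambda$ more challenge bits and $\lambda$ answer bits. We make the same bits serve as the inner challenge and as the outer seed.

The audit is split into $t$ phases, each with error $2^{-\mu}$, where $\mu\approx\lambda/t$. In phase $j$ the server shrinks $x$ with a seed made of \emph{challenge bits it has already seen}, and the user tests the result with about $\mu$ fresh bits. Early seeds are short, so the outer code fails in phase $j$ with probability as large as $2^{-j\mu}$. However, a server that profits from this failure still faces $t-j$ more phases. Each possible moment of failure thus contributes $2^{-j\mu}\cdot 2^{-(t-j)\mu}=2^{-t\mu}$, and only one phase's worth of seed is wasted. We build the inner test recursively in the same way, until it has constant size and can be found by search.

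The passage from short lists to Kolmogorov complexity is due to~\cite{HKRU11}. The outer code is the condenser of Guruswami, Umans and Vadhan~\cite{GUV}, and the constant-size code comes from the potential method of~\cite{GHSZ,GLMRSW}. Secret challenges are revealed gradually in streaming interactive proofs~\cite{CTY}, and interaction is known to shorten authentication keys~\cite{GN,NSS}. Taking many short steps so that only one is wasted is also the idea behind the wide replacement product~\cite{BT}. Our contribution is the reuse of challenges as seeds in Lemma~\ref{lem:compose}, and the recursion built on it.

\section{Preliminaries}

Throughout, $k$ is the length of $x$ in bits, and logarithms are binary. We write $\eps=2^{-\lambda}$ for an integer $\lambda\ge1$, and $\Lambda=\log(4k/\eps)$. We identify $\{0,1\}$ with $\F_2$.

\subsection{Verification Protocol}

In the pre-processing step the user $U$ computes a random state from $x$, sends $x$ to the server, and forgets $x$. In the verification step the two exchange messages, and $U$ accepts or rejects. The transcript so far determines who speaks next and for how long. The honest parties are algorithms that know $k$ and $\lambda$ and always halt. The user tosses boundedly many coins. The honest server is deterministic and must always be accepted.

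A cheating server keeps a string $y$, which may depend on $x$ in any way. During verification a fixed universal probabilistic machine runs $y$ as a program, with no bound on time or workspace. A missing answer counts as a rejection. Thus $|y|$ includes the server's algorithm, whose length is absorbed into an additive constant in~\cite{HKRU11}.

\begin{definition}
A protocol has \emph{resource bound} $(m,c)$ if the state has $m$ bits and verification exchanges at most $c$ bits. It has \emph{verification guarantee} $(\eps,f)$ if, for every $x$, every program $y$ that is accepted with probability at least $\eps$ satisfies $|y|\ge f(x)$.
\end{definition}

\subsection{Interactive List Decodability}

\begin{definition}
An \emph{interactive code} $H$ of dimension $k$ and lengths $(u,v,v')$ assigns two linear maps to each challenge $\beta\in\{0,1\}^u$: an answer map $H_\beta:\F_2^k\to\F_2^v$ and a digest map $D_\beta:\F_2^v\to\F_2^{v'}$. Challenges and answers are cut into the same number of pieces, of fixed and possibly zero lengths. The $i$th piece of $H_\beta(x)$ may depend only on $x$ and on the first $i$ pieces of $\beta$. The code is \emph{plain} if every $D_\beta$ is the identity.
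\end{definition}

Only Section~\ref{sec:rounds} uses codes that are not plain. The role of a received word is played by a \emph{strategy}, which is a function $z:\{0,1\}^u\to\F_2^v$ whose $i$th piece depends only on the first $i$ pieces of its argument. Put
\[
\agr(x,z)=\Pr_\beta\big[D_\beta(z(\beta))=D_\beta(H_\beta(x))\big].
\]

\begin{definition}
An interactive code is \emph{$(\delta,L)$-decodable} if, for every strategy $z$ and every $S\subseteq\F_2^k$,
\[
\sum_{x\in S}\agr(x,z)\le\delta|S|+L.
\]
\end{definition}

A plain code with one piece is an ordinary code of block length $2^u$ over an alphabet of size $2^v$. For such a code the definition is a form of average-radius list decodability.

\subsection{Plain Kolmogorov Complexity}

The complexity $C(x)$ is the length of a shortest input on which a fixed optimal universal machine prints $x$. If some fixed algorithm recovers $x$ from a string of length $r$, then $C(x)\le r+O(1)$. Fewer than $2^r$ strings have $C(x)<r$.

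\section{One Remote Party Result}

\begin{theorem}\label{thm:main}
Fix $0<\eta\le1$. For all $k,\lambda\ge1$ there is a verification protocol with resource bound $(M,M)$ and verification guarantee $(\eps,f)$, where
\[
M=\log k+(2+\eta)\lambda+O(\log\Lambda),\qquad f(x)=C(x)-\lambda-O(\log\Lambda).
\]
The user makes one pass over $x$ and the honest server makes $O(1/\eta)$ passes. Both use $\poly(\Lambda)$ space and $\poly(\Lambda)$ time per bit. The hidden constants depend only on $\eta$.
\end{theorem}

We deduce this from the following statement about codes, whose proof takes up Sections~\ref{sec:outer}--\ref{sec:recursion}.

\begin{theorem}\label{thm:code}
Fix $0<\eta\le1$. There is an integer $L$ such that for all $k,\lambda\ge1$ there is a plain $(2^{-\lambda},L)$-decodable code of dimension $k$ with
\[
u+v\le\log k+(2+\eta)\lambda+O(\log\Lambda).
\]
A single algorithm, given $k$, $\lambda$ and $\beta$, computes $H_\beta(x)$ in one pass over $x$. If the pieces of $\beta$ arrive one by one, they can be answered with $O(1/\eta)$ passes in total. In both cases the space and the time per bit are $\poly(\Lambda)$.
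\end{theorem}

\subsection{From Codes to Protocols}

An interactive code $H$ defines the following protocol. In the pre-processing step:
\begin{enumerate}
\item $U$ draws a uniform $\beta\in\{0,1\}^u$.
\item $U$ keeps $\beta$ and $\gamma=D_\beta(H_\beta(x))$, and hands $x$ to the server.
\end{enumerate}
In the verification step:
\begin{enumerate}
\item For $i=1,2,\dots$, $U$ reveals the $i$th piece of $\beta$ and waits for the $i$th piece of an answer $a$. The honest answer is $H_\beta(x)$.
\item $U$ accepts if and only if $D_\beta(a)=\gamma$.
\end{enumerate}
Its resource bound is $(u+v',u+v)$.

\begin{lemma}\label{lem:kolm}
Let $H$ be $(\eps/4,L)$-decodable with $L\ge1$. Suppose that $H$, $\eps$ and $L$ can be computed from a self-delimiting description of $p$ bits. If a program $y$ is accepted on $x$ with probability at least $\eps$, then $C(x)\le|y|+\log(L/\eps)+p+O(1)$.
\end{lemma}

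\begin{proof}
Let $\pi(x')$ be the probability that $y$ is accepted when the user's string is $x'$. Fix the random tape of $y$, and replace its answers by zeros from the first missing or malformed one onward. This gives a strategy whose agreement with each $x'$ is at least the acceptance probability for that tape. Averaging over the tape shows that $\sum_{x'\in S}\pi(x')\le\eps|S|/4+L$ for every $S$.

Hence the set $\mathcal L=\{x':\pi(x')>\eps/2\}$ has at most $4L/\eps$ elements, and it contains $x$. Running $y$ for more and more steps approximates each $\pi(x')$ from below, so $\mathcal L$ can be enumerated from $y$ and the description. We can therefore specify $x$ by the description, followed by the position of $x$ in this enumeration in exactly $\lceil\log(4L/\eps)\rceil$ bits, followed by $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k'\le2k$ be the least power of two above $k$. Both parties pad $x$ to $x10\cdots0$, of length $k'$, and run the protocol above with the code of Theorem~\ref{thm:code} for the parameters $k'$ and $\lambda+2$. This code is determined by $\log k'$ and $\lambda$, so $p=O(\log\Lambda)$. The padded string determines $x$, and Lemma~\ref{lem:kolm} gives the guarantee. The other claims follow from Theorem~\ref{thm:code}.
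\end{proof}

\subsection{The Outer Code}\label{sec:outer}

We use the following case of a theorem of Guruswami, Umans and Vadhan.

\begin{theorem}[{\cite[Theorem 3.3]{GUV}}, with $h=2$]\label{thm:guv}
Let $Q\in\F_q[Y]$ be irreducible of degree $n$, and let $d\ge1$. For $g\in\F_q[Y]$ of degree less than $n$ and $\sigma\in\F_q$, put
\[
\Gamma(g,\sigma)=\big(\sigma,\ g(\sigma),\ (g^2\bmod Q)(\sigma),\ \dots,\ (g^{2^{d-1}}\bmod Q)(\sigma)\big).
\]
Every set $S$ of at most $2^d$ such polynomials satisfies $|\Gamma(S\times\F_q)|\ge(q-(n-1)d)\,|S|$.
\end{theorem}

In characteristic two the last $d$ coordinates are $\F_2$-linear in $g$, as observed in~\cite{Che}. A suitable $Q$ also lets us compute them on a stream.

\begin{lemma}\label{lem:outer}
Let $k,d,w\ge1$ with $w$ coprime to $6$. There are linear maps $G_\sigma:\F_2^k\to\F_2^{dw}$, one for each $\sigma\in\{0,1\}^w$, such that every $S\subseteq\F_2^k$ with $|S|\le2^d$ satisfies
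\begin{equation}\label{eq:lossless}
\sum_\sigma\big(|S|-|G_\sigma(S)|\big)\le3kd\,|S|.
\end{equation}
The value $G_\sigma(x)$ can be computed in one pass, with space and time per bit $\poly(d,w,\log k)$.
\end{lemma}

\begin{proof}
Let $q=2^w$. We can construct $\F_q$ deterministically in time $\poly(w)$~\cite{Shoup}. Let $n\le 3k$ be the least number of the form $2\cdot3^a$ that is at least $k$. The polynomial $Q=Y^n+Y^{n/2}+1$ is irreducible over $\F_2$~\cite[Theorem 1.1.28]{vL}, and it stays irreducible over $\F_q$ because $\gcd(n,w)=1$. Put $g_x=\sum_{j<k}x_jY^j$, and let $G_\sigma(x)$ be the last $d$ coordinates of $\Gamma(g_x,\sigma)$. Then \eqref{eq:lossless} follows from Theorem~\ref{thm:guv}.

The coefficients of $g_x$ are bits, so $g_x^{2^i}=\sum_jx_jY^{j2^i}$. Since $Q$ divides $Y^{3n/2}-1$, each exponent can be reduced to some $e<3n/2$. The remainder of $Y^e$ modulo $Q$ is $Y^e$ if $e<n$, and $Y^{e-n/2}+Y^{e-n}$ otherwise. So the contribution of $x_j$ to $G_\sigma(x)$ takes $O(d)$ exponentiations in $\F_q$, and we keep a running sum.
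\end{proof}

\subsection{Reusing Challenges as Seeds}

The next lemma is the heart of the construction. Note that the error falls to about $2^{-t\mu}$, while the outer code adds only about $\log k+\mu$ challenge bits.

\begin{lemma}\label{lem:compose}
Let $k,t,\mu\ge1$ be integers and let $L\ge1$. Put
\[
d=t\mu+\lceil\log(2L)\rceil,\qquad u_0=\mu+\lceil\log(3kd)\rceil,
\]
and let $w$ be the least integer coprime to $6$ with $w\ge u_0+(t-1)\mu$. Let $I$ be a $(2^{-\mu},L)$-decodable code of dimension at least $dw$ and lengths $(u,v,v')$, where $u\ge\mu$. Then there is a code $H$ of dimension $k$ and lengths $(u_0+tu,\,tv,\,tv')$ that is
\[
\Big((t+2)2^{-t\mu},\ \frac{L}{1-2^{-\mu}}\Big)\text{-decodable}.
\]
If $I$ is plain, then so is $H$.
\end{lemma}

\begin{proof}
The challenge is $(\beta_0,\beta_1,\dots,\beta_t)$, where $\beta_0$ has $u_0$ bits and the other blocks are challenges for $I$. First $\beta_0$ is revealed. Then, for $j=1,\dots,t$, phase $j$ proceeds as follows:
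\begin{enumerate}
\item Let $\sigma_j$ consist of $\beta_0$ and the first $\mu$ bits of each of $\beta_1,\dots,\beta_{j-1}$, padded with zeros to $w$ bits.
\item Run $I$, piece by piece, with challenge $\beta_j$ on the message $G_{\sigma_j}(x)$, padded with zeros to the dimension of $I$.
\end{enumerate}
The digest is the list of the $t$ digests of $I$. This is an interactive code with the stated lengths.

Fix a strategy $z$ and a set $S$, and suppose first that $|S|\le2^d$. Write $\delta=2^{-\mu}$ and $L'=L/(1-\delta)\le2L$. Let $A_j$ be the random set of those $x\in S$ whose digests agree with those of $z$ in phases $1,\dots,j$. Then $A_0=S$ and $\E|A_t|=\sum_{x\in S}\agr(x,z)$.

Let $R_j\subseteq S$ contain the lexicographically first element of each fibre of $G_{\sigma_j}$ on $S$. The seed $\sigma_j$ is uniform on a set of $2^{u_0+(j-1)\mu}\ge3kd\,\delta^{-j}$ strings. All terms in \eqref{eq:lossless} are nonnegative, so
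\begin{equation}\label{eq:outer}
\E|S\setminus R_j|=\E\big(|S|-|G_{\sigma_j}(S)|\big)\le\delta^j|S|.
\end{equation}

Now condition on $\beta_0,\dots,\beta_{j-1}$. This fixes $\sigma_j$ and $R_j$. It also fixes $A_{j-1}$, because the answers of $z$ in earlier phases cannot depend on later challenges. The answers of $z$ in phase $j$ form a strategy for $I$, and $\beta_j$ is still uniform. The map $G_{\sigma_j}$ is injective on $R_j$, so the decodability of $I$, applied to the image of $A_{j-1}\cap R_j$, gives
\begin{equation}\label{eq:inner}
\E\big[\,|A_j\cap R_j|\ \big|\ \beta_0,\dots,\beta_{j-1}\big]\le\delta|A_{j-1}\cap R_j|+L.
\end{equation}
Adding \eqref{eq:outer} to the expectation of \eqref{eq:inner}, we get
\[
\E|A_j|\le\delta\,\E|A_{j-1}|+\delta^j|S|+L.
\]
By induction, $\E|A_t|\le(t+1)\delta^t|S|+L'$.

An arbitrary $S$ splits into at most $1+2^{-d}|S|$ parts of size at most $2^d$. Summing over the parts gives the bound $(t+1)\delta^t|S|+L'2^{-d}|S|+L'$. This suffices, since $L'2^{-d}\le\delta^t$.
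\end{proof}

\subsection{The Recursion}\label{sec:recursion}

We start the recursion with an ordinary code. The proof is the potential argument of~\cite{GHSZ}, which was adapted to average-radius decoding in~\cite{GLMRSW}.

\begin{lemma}\label{lem:base}
For all $\ell,\lambda\ge1$ there is a plain $(2^{-\lambda},\lambda+3)$-decodable code of dimension $\ell$ with one piece, $v=\lambda+2$ and $u=v+\lceil\log\ell\rceil$.
\end{lemma}

\begin{proof}
Let $n=2^u$ and $a=n2^{-v}\ge\ell$. For $z\in(\F_2^v)^n$ let $N(z)$ be the number of zero symbols, and put $\phi(z)=\max\{N(z)-3a,0\}$. For uniform $z$ we have $\E\,2^{N(z)}=(1+2^{-v})^n\le4^a$, and so $\E\,2^{\phi(z)}\le1+2^{-a}\le1+2^{-\ell}$.

Put $F_0=2^\phi$ and $F_i(z)=F_{i-1}(z)F_{i-1}(z+g_i)$, for words $g_1,\dots,g_\ell$ to be chosen. For uniform $g_i$, the mean of $\E_zF_i$ is $(\E_zF_{i-1})^2$. We can therefore choose the words one at a time so that $\E_zF_\ell\le(1+2^{-\ell})^{2^\ell}<4$. Then $F_\ell(z)\le2^{vn+2}$ for every $z$.

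Let $H(x)=\sum_ix_ig_i$, and let $H_\beta(x)$ be its $\beta$th symbol. Taking logarithms gives $\sum_x\phi(z+H(x))\le vn+2$. Hence
\[
\sum_{x\in S}\agr(x,z)=\frac1n\sum_{x\in S}N(z+H(x))\le3\cdot2^{-v}|S|+v+1\le2^{-\lambda}|S|+\lambda+3.\qedhere
\]
\end{proof}

Next we obtain explicit codes for short messages.

\begin{lemma}\label{lem:short}
Fix $0<\eta\le1$. There is an integer $B$ such that for every $\lambda\ge B$ there is a plain $(2^{-\lambda},2B^2)$-decodable code $I_\lambda$ of dimension $\lambda^5$ with $u\ge\lambda$ and $u+v\le(2+\eta)\lambda$. A single algorithm evaluates these codes in time $\poly(\lambda)$.
\end{lemma}

\begin{proof}
Take $B$ large in terms of $\eta$. We prove a stronger claim by induction on $\lambda$: the code has $u+v\le(2+\eta)\lambda-\sqrt\lambda$ and is $(2^{-\lambda},L_\lambda)$-decodable, where $L_\lambda=2B^2(1-1/\lambda)$.

For $B\le\lambda\le B^2$ use Lemma~\ref{lem:base}. It gives $u+v\le2\lambda+5\log\lambda+5$, which is small enough, and $\lambda+3\le L_\lambda$. These finitely many codes are found once by exhaustive search.

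For $\lambda>B^2$ put $\mu=\lceil\sqrt\lambda\rceil$ and $t=\mu+1$. Then $B\le\mu<\lambda$ and $\lambda+\mu\le t\mu\le\lambda+3\mu$. Apply Lemma~\ref{lem:compose} with $k=\lambda^5$, $L=L_\mu$ and inner code $I_\mu$. Here $d,w=O(\lambda)$ with absolute constants, so for large $B$ we have $dw\le\mu^5$ and $u_0\le2\mu$. The decoding parameters satisfy
\[
(t+2)2^{-t\mu}\le(\mu+3)2^{-\mu}2^{-\lambda}\le2^{-\lambda}
\qquad\text{and}\qquad
\frac{L_\mu}{1-2^{-\mu}}\le L_\lambda,
\]
the second because $1/\lambda+2^{-\mu}\le1/\mu$. The challenge has at least $t\mu\ge\lambda$ bits. The challenge and the answer together have at most
\[
2\mu+t\big((2+\eta)\mu-\sqrt\mu\big)\le(2+\eta)\lambda+11\mu-\mu^{3/2}\le(2+\eta)\lambda-\sqrt\lambda
\]
bits. Finally, the evaluation time obeys $\tau(\lambda)\le(\mu+1)\tau(\mu)+\poly(\lambda)$, so it is polynomial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:code}]
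We apply Lemma~\ref{lem:compose} twice more. It is enough to obtain the coefficient $2+2\eta$, since we can then halve $\eta$. Put
\[
t=\lceil10/\eta\rceil,\qquad \mu=\Big\lceil\frac{\lambda}{(t-1)^2}+\log\Lambda\Big\rceil+B',\qquad \mu_1=(t-1)\mu,
\]
where $B'\ge B$ is a constant large enough that $2^\mu\ge t+2$.

With parameters $(k,t,\mu_1,4B^2)$, Lemma~\ref{lem:compose} asks for an inner code of some dimension $k_1=O(\mu(\mu+\Lambda))$. We build this code by applying the lemma with parameters $(k_1,t,\mu,2B^2)$. As $\log k_1=O(\mu)$, that application asks in turn for dimension $O(\mu^2)$. The constants here do not depend on $B'$, so $I_\mu$ will do once $B'$ is large.

The resulting code of dimension $k_1$ is $(2^{-\mu_1},4B^2)$-decodable, and its challenge has at least $t\mu\ge\mu_1$ bits. The final code is therefore $(2^{-(t-1)\mu_1},8B^2)$-decodable, and $(t-1)\mu_1\ge\lambda$. Since $\mu=O(\Lambda)$, its lengths satisfy
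\begin{align*}
u+v&\le\log k+\mu_1+t\big(\mu+t(2+\eta)\mu\big)+O(\log\Lambda)\\
&\le\log k+\frac{(2+\eta)t^2+2t}{(t-1)^2}\,\lambda+O(\log\Lambda).
\end{align*}
The fraction is at most $2+2\eta$ by the choice of $t$.

The string $x$ enters only through the $t$ outermost values $G_{\sigma_1}(x),\dots,G_{\sigma_t}(x)$, and all other work takes time $\poly(\Lambda)$. If $\beta$ is known, Lemma~\ref{lem:outer} computes these values together in one pass. Otherwise we make one pass at the start of each of the $t$ outermost phases.
\end{proof}

\section{Multiple Remote Party Result}

Now let $x$ be cut into $s$ equal blocks, and let server $i$ receive the block $x_i$. For a set $T$ of servers, $x_T$ denotes the concatenation of their blocks. A coalition $T$ is run by a single program $y_T$, so its members may confer during the audit. As in~\cite{HKRU11}, the guarantee $(\eps,f)$ means the following for every $T$: if the servers outside $T$ are honest and $U$ accepts with probability at least $\eps$, then $|y_T|\ge f(x_T)$. Our codes are linear, so the one-hash argument of that paper carries over.

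\begin{theorem}\label{thm:multi}
Fix $0<\eta\le1$, and let $M$ be as in Theorem~\ref{thm:main}. For every $s$ dividing $k$ there is an $s$-server protocol with resource bound $(M,sM)$ and verification guarantee $(\eps,f)$, where
\[
f(x_T)=C(x_T)-s-\log(s^2k/\eps)-O(\log\Lambda).
\]
The user makes one pass over $x$, and each honest server makes $O(1/\eta)$ passes over its block, with $\poly(\Lambda)$ space and time per bit.
\end{theorem}

\begin{proof}
Take the code of Theorem~\ref{thm:code} for $k$ and $\lambda+2$. Let $\hat x_i$ be $x$ with all blocks but the $i$th set to zero. The user keeps $\beta$ and $H_\beta(x)$. She sends each piece of $\beta$ to all servers, and collects all their replies before she sends the next. Server $i$ should answer $H_\beta(\hat x_i)$. She accepts if the answers sum to $H_\beta(x)$. The claims about resources follow from Theorem~\ref{thm:code}, since zero bits contribute nothing to the running sums.

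If the servers outside $T$ are honest, she accepts exactly when the coalition's answers sum to $H_\beta(\sum_{i\in T}\hat x_i)$. Apply the proof of Lemma~\ref{lem:kolm} to this sum of answers. It identifies $\sum_{i\in T}\hat x_i$, and hence $x_T$, from $y_T$, an index of $\lambda+O(1)$ bits, and a description of $k,\lambda,s,T$. That description takes $\log k+2\log s+s+O(\log\Lambda)$ bits.
\end{proof}

\section{Optimality and a Corollary}

\subsection{Optimal Storage Enforcement}

We now show that no number of rounds can do much better than Theorem~\ref{thm:main}. The bounds on storage and communication hold even if only half of an incompressible string is to be enforced.

\begin{theorem}\label{thm:lower}
Fix a one-server protocol with resource bound $(m,c)$ and verification guarantee $(\eps,f)$. For all large enough $k$ and all $\lambda\le k/20$:
\begin{itemize}
\item[(i)] If $f(x)\ge k/2$ whenever $C(x)\ge k-1$, then both $m$ and $c$ are at least $\log k+2\lambda-\log\Lambda-6$.
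\item[(ii)] Whenever $C(x)\ge k-1$, we have $f(x)\le C(x)-\lambda+O(\log\Lambda)$.
\end{itemize}
\end{theorem}

\begin{proof}
We prove the two bounds of (i) together. For storage, let $b=m$ and let $P_x$ be the distribution of the user's state on input $x$. For communication, let $b=c$ and let $P_x$ be the distribution of the honest transcript, padded to $c$ bits. Let $V_x\subseteq\{0,1\}^b$ be the support of $P_x$.

In both cases, a server that acts as the honest server for $x'$ is accepted on $x$ with probability at least $P_x(V_{x'})$. Indeed, from a state in $V_{x'}$ the user always accepts that server. Likewise, if the user's coins lead to an honest transcript in $V_{x'}$, then that server gives the same replies as the honest server for $x$, and so it is accepted.

We may assume that $b\le\log k+2\lambda$. Then $b\le2\Lambda$ and $b\le k/8$. Call a $b$-bit string \emph{rare} if it lies in $V_{x'}$ for less than a $2\eps$ fraction of all $x'$. On average over $x$, the set $V_x$ has at most $2\eps2^b$ rare elements. So for at least half of all $x$ it has at most $4\eps2^b$, and we can fix one such $x$ with $C(x)\ge k-1$.

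Suppose that the strings that are not rare have $P_x$-mass at least $1/2$. Then a program that picks a uniform $x'$ and acts honestly for it is accepted with probability at least $\eps$. This program has length $O(\log k)$, which contradicts the guarantee.

So the rare strings have mass above $1/2$. Take the $\lceil8\eps^22^b\rceil$ most likely rare elements of $V_x$, or all of them if there are fewer. Their mass is at least $\eps$. Consider the program that stores them, searches for some $x'$ such that $V_{x'}$ contains them all, and acts honestly for $x'$. The search succeeds because $x$ qualifies, and the program is accepted with probability at least $\eps$. Hence
\[
b\,(8\eps^22^b+1)+O(\log k)\ge k/2.
\]
For large $k$ this gives $8b\eps^22^b\ge k/4$, and so $2^b\ge k/(64\Lambda\eps^2)$.

For (ii), store $\lambda$ and the first $k-\lambda$ bits of $x$, guess the remaining bits, and act honestly. This program has length $k-\lambda+O(\log\Lambda)$ and is accepted with probability at least $\eps$.
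\end{proof}

\subsection{Storage Enforcement in Few Rounds}\label{sec:rounds}

If the server may send longer answers, then one application of Lemma~\ref{lem:compose} suffices. There is no recursion and no search, and the constants are absolute.

\begin{corollary}\label{cor:rounds}
For every $1\le t\le\lambda$ there is a protocol with $t$ rounds of challenge and answer, resource bound
\[
\big(\log k+(2+1/t)\lambda+O(t\log\Lambda),\ \ O(t\Lambda^2)\big),
\]
and verification guarantee $(\eps,f)$, where $f(x)=C(x)-\lambda-O(\log\Lambda)$. The user makes one pass and the server makes $t$ passes, with $\poly(\Lambda)$ space and time per bit. For $t=\lceil\sqrt{\lambda/\log\Lambda}\,\rceil$ the user stores
\[
\log k+2\lambda+O\big(\sqrt{\lambda\log\Lambda}+\log\Lambda\big)\text{ bits}.
\]
\end{corollary}

\begin{proof}
Pad $x$ as in the proof of Theorem~\ref{thm:main}. Put $\mu=\lceil(\lambda+2+\log(t+2))/t\rceil$, so that $t\mu=\lambda+O(t)$. With $L=1$, Lemma~\ref{lem:compose} asks for an inner code of dimension $\ell=O(\Lambda^2)$. Let $b=\mu+\lceil\log\ell\rceil$.

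In our inner code the answer is the whole message $W\in\F_2^\ell$, and it is given \emph{before} the challenge $\beta\in\F_{2^b}$ is revealed. The digest is $D_\beta(W)=\sum_{i<\ell}W_i\beta^i$. A strategy is then a single string, and every other string has the same digest with probability at most $\ell2^{-b}\le2^{-\mu}$. So the inner code is $(2^{-\mu},1)$-decodable, and the composed code is $(\eps/4,2)$-decodable. Lemma~\ref{lem:kolm} gives the guarantee.

The user stores $u_0+2tb=\log k+(2t+1)\mu+O(t\log\Lambda)$ bits. The server sends $t$ messages of $\ell$ bits, and the last challenge need not be sent. Lemma~\ref{lem:outer} gives the bounds on time and space.
\end{proof}

\appendix
\section{Comparison with Earlier Work}\label{app:table}

\begin{table}[htbp]
\centering
\caption{Costs of one audit with error $2^{-\lambda}$, for fixed $\eta$ and $t$. Additive terms of order $\log\Lambda$ are omitted. The first three rows apply the main theorem of~\cite{HKRU11} to different codes.}
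\label{tab:compare}
\medskip
\footnotesize
\begin{tabular}{llllll}
\toprule
 & User storage & Communication & Loss & Rounds & Honest parties\\
\midrule
Exhaustive search & $\log k+2\lambda$ & same & $\ge3\log k$ & 1 & inefficient\\
Reed--Solomon & $2\log k+4\lambda$ & same & $\ge3\log k$ & 1 & streaming\\
Concatenation & $\log k+3\lambda$ & same & $\ge3\log k$ & 1 & $\poly(k)$, fixed $\eps$\\
\midrule
Corollary~\ref{cor:rounds} & $\log k+(2+1/t)\lambda$ & $O(\Lambda^2)$ & $\lambda$ & $t$ & streaming\\
Theorem~\ref{thm:main} & $\log k+(2+\eta)\lambda$ & same & $\lambda$ & $O(\Lambda)$ & streaming\\
Lower bound & $\log k+2\lambda$ & same & $\lambda$ & any & any\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:compare} summarizes the protocols discussed above. Codes also underlie unconditional proofs of retrievability. Dodis, Vadhan and Wichs~\cite{DVW} build bounded-use schemes in which the server stores an encoding of $x$ and reads only a small part of it. Our server stores $x$ unchanged but reads all of it. Paterson, Stinson and Upadhyay~\cite{PSU} analyze general one-round schemes through the distance of their response codes. Anthoine et al.~\cite{Anthoine} leave the data unencoded and support repeated audits with one secret. In their basic scheme both the secret and the messages have size about $\sqrt k$.

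\end{document}
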